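\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\bx{\mathbf{x}}
\def\ba{\mathbf{a}}
\def\E{\mathbb{E}}
\def\cT{\mathcal{T}}
\def\cI{\mathcal{I}}
\def\cE{\mathcal{E}}

\begin{document}

\title{More accurate weights may buy almost no forecast time\\ in large random recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reconstructed chaotic network is expected to follow the true one for a time proportional to $\ln(1/\eta)$, where $\eta$ is the relative weight error. We determine how much shorter this window can be in the teacher--student model of Yu and Huang, with Gaussian weights, independent Gaussian weight errors, and the network size sent to infinity first. For bounded odd activations with a nonnegative sine transform, at a fixed margin above the chaos threshold, we prove a formula for the window up to constant factors that do not depend on the steepness or smoothness of the activation. For $\tanh(gx)$ with $g\ge1/\eta$ and an initial state of unit variance, the window is at most $\frac{\pi}{4}\ln\ln(1/\eta)+O(1)$. A lower bound of the same order holds for every monotone activation in the class, and for every one that is H\"older continuous with exponent $1/2$. This exponent is sharp. We construct continuous activations, arbitrarily close to $\tanh(gx)$, whose window stays bounded as $\eta\to0$, when the time step is sent to zero before $\eta$. Finally, with the smaller initial state used by Yu and Huang, one unit of forecast time at gain $g$ requires $\ln(1/\eta)$ of order $\ln^2g$.
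\end{abstract}

\maketitle

\section{Introduction}
Networks are often inferred from time series in order to forecast them, and a more precise inference costs more data. It is therefore useful to know how much forecast time an extra digit of precision buys. For ordinary chaos, each digit buys the same amount. Lorenz argued that a system with many scales can behave differently, with a forecast time that stays finite however small the error is~\cite{Lorenz}. This is now called the real butterfly effect~\cite{Palmer}.

Yu and Huang~\cite{YH} studied the question in the random recurrent network of Sompolinsky, Crisanti and Sommers~\cite{SCS}. A teacher and a student start from the same state, and their weights differ by a relative amount $\eta$. They derived a dynamical mean-field theory (DMFT) for the pair and solved it numerically. For the chaotic phase they proposed a prediction window equal to the logarithm of the required amplification divided by a Lyapunov exponent. In terms of the weight error, this is $\lambda^{-1}\ln(1/\eta)$ to leading order.

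Several earlier calculations bear on this law. Linearizing around the stationary mean-field solution gives the Lyapunov exponent~\cite{SCS,CS,SGH}, which diverges like $\ln g$ at large gain $g$~\cite{SCS,CS}. In layered networks of sign neurons, a small squared distance $d$ becomes of order $\sqrt d$ in one layer~\cite{LiSaad}, so iteration gives a doubly logarithmic depth scale. For binary neurons updated at random times, mean-field theory gives $\dot d\propto\sqrt d$, and an infinitesimal error becomes macroscopic in finite time~\cite{vVS,Keup,Bauer}. None of these calculations gives the window of a deterministic, continuous-time rate network outside the linear regime. The prediction of a neuron from its own past is a different problem, treated in Ref.~\cite{Yadav}.

In this work we prove matching upper and lower bounds on the window, uniformly over a class of activations. They show that steep sigmoids lie at a borderline. The error grows like $\dot d\propto d\ln(1/d)$, which is faster than exponential but does not produce a finite predictability barrier. A slightly rougher activation does produce one. The criterion takes the form of Osgood's uniqueness condition~\cite{Osgood}, and the borderline modulus is the one familiar from two-dimensional ideal fluids~\cite{Yudovich}. We do not assume that the dynamics become stationary.

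\section{Problem setting}
The teacher ($\alpha=1$) and the student ($\alpha=2$) each have $N$ neurons and obey
\begin{equation}\label{model}
\dot\bx^{(\alpha)}=-\bx^{(\alpha)}+J^{(\alpha)}\phi(\bx^{(\alpha)}),\qquad \bx^{(\alpha)}(0)=\ba\sim\mathcal N(0,I_N).
\end{equation}
As in Refs.~\cite{YH,LiSaad}, the weights are related by
\begin{equation}
J^{(2)}=\varrho J^{(1)}+\eta J',\qquad \varrho=\sqrt{1-\eta^2}.
\end{equation}
The entries of $J^{(1)}$ and $J'$ are independent $\mathcal N(0,1/N)$ variables, independent of $\ba$. We write $H=\ln(1/\eta)$, and $Z$ always denotes a standard Gaussian variable.

Fix $\varepsilon\in(0,1)$. We call the activation \emph{$\varepsilon$-admissible} if
\begin{equation}\label{adm}
\phi(x)=\int_0^\infty\sin(kx)\,\mu(dk),\qquad |\phi|\le1,\qquad \E\,\phi'(\sqrt\varepsilon Z)\ge1+\varepsilon,
\end{equation}
where $\mu$ is a nonnegative measure with $\int k\,\mu(dk)<\infty$. Such a function is Lipschitz, but no bound on its Lipschitz constant is imposed. The last condition in Eq.~\eqref{adm} holds for some $\varepsilon$ whenever $\phi'(0)>1$, so $\varepsilon$ measures the margin above the chaos threshold. The main example is
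\begin{equation}\label{mutanh}
\phi(x)=\tanh(gx),\qquad \mu(dk)=\frac{2}{\pi k}\,\frac{\pi k/2g}{\sinh(\pi k/2g)}\,dk .
\end{equation}
This measure increases with $g$, so one value of $\varepsilon$ serves for all $g\ge g_0>1$.

Reference~\cite{YH} puts the gain in the weights and works with $\mathbf z=g\bx$. It takes $\mathbf z(0)$, rather than $\bx(0)$, to have unit variance. Our initial state has the same order of magnitude as the sustained activity, while theirs is $g$ times smaller. The difference matters at large gain, and Theorem~\ref{thm:small} treats their choice.

Throughout, $N\to\infty$ is taken first. Define the limits in probability
\begin{equation}
q(t)=\lim\frac{\|\bx^{(1)}(t)\|^2}{N},\qquad d(t)=\lim\frac{\|\bx^{(1)}(t)-\bx^{(2)}(t)\|^2}{N},\qquad \cE(t)=\frac{d(t)}{2q(t)}.
\end{equation}
The relative error $\cE$ is $0$ for a perfect forecast and $1$ for an uncorrelated one. For a tolerance $\delta\in(0,1)$, let
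\begin{equation}
T_\delta=\inf\{t:\cE(t)\ge\delta\},\qquad T_\delta^+=\sup\{t:\cE(t)\le\delta\}.
\end{equation}
Thus $T_\delta$ is the prediction window, and the forecast never recovers after $T^+_\delta$. We write $f\asymp f'$ when $f/f'$ lies between two positive constants, whose dependence is specified in each statement.

\section{Dynamical mean-field theory}
Let $Q(t,s)$ and $K(t,s)$ be the limits of $\bx^{(1)}(t)\cdot\bx^{(1)}(s)/N$ and $\bx^{(1)}(t)\cdot\bx^{(2)}(s)/N$. In integral form, the DMFT equations of Ref.~\cite{YH} are
\begin{gather}
Q=e^{-t-s}+\cI[F(Q)],\qquad K=e^{-t-s}+\varrho\,\cI[F(K)],\label{dmft}\\
\cI[f](t,s)=\int_0^t\!\!\int_0^s e^{-(t-u)-(s-v)}f(u,v)\,dv\,du .\notag
\end{gather}
Here $F(Q)$ is the kernel $F_{uv}(Q(u,v))$, and $F_{uv}(y)=\E\,\phi(X)\phi(X')$ for centered jointly Gaussian $X,X'$ with variances $q(u),q(v)$ and covariance $y$. Appendix~\ref{app:a} justifies these equations. We set
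\begin{equation}
W=Q-K,\qquad D(t)=W(t,t)=\tfrac12d(t),\qquad S=F(Q)-F(K).
\end{equation}
Then $W=\cI[S+(1-\varrho)F(K)]$, and differentiation along the diagonal gives
\begin{equation}\label{Ddot}
\dot D(t)=-2D(t)+2\int_0^te^{-(t-v)}\big[S+(1-\varrho)F(K)\big](t,v)\,dv .
\end{equation}

The activation enters our results through the masses $m_n=\mu([n,n+1))$ and the two functions
\begin{equation}\label{Lambda}
\Lambda(w)=1+\sum_{n\ge1}m_n^2\min\Big(n,\frac1{nw}\Big),\qquad
\cT(\eta)=\int_{\eta^2}^1\frac{dw}{w\Lambda(w)} .
\end{equation}
Note that $\Lambda(w)$ is nonincreasing and $w\Lambda(w)$ is increasing.

The following picture motivates Eq.~\eqref{Lambda}. Frequencies near $n$ contribute about $m_n^2\min(1,n^2D)$ to $S(t,v)$. They do so only for $|t-v|\lesssim1/n$, because the synaptic current then moves on by a wavelength. Summing over $n$ suggests $\dot D\approx D\Lambda(D)$.

A proof must settle two further points. First, the amplification has to beat the leak $-2D$ even when $\Lambda$ is of order one. Second, the currents have to keep moving at all times. The second point is not automatic, since the mean-field equation also has static solutions~\cite{CS}. We deduce it from the first: an error cannot be amplified along a frozen trajectory.

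\section{Theoretical results}
Our first result identifies the window for every admissible activation. It is proved in Appendices~\ref{app:b} and~\ref{app:c}.

\begin{theorem}\label{thm:main}
For every $\varepsilon$-admissible $\phi$, every $\delta\in(0,1)$ and every $0<\eta\le1/2$,
\begin{equation}
T_\delta\asymp T_\delta^+\asymp\cT(\eta),
\end{equation}
with constants that depend only on $\varepsilon$ and $\delta$. Moreover, $T^+_{\delta'}\le T_\delta+C(\varepsilon,\delta,\delta')$ for every $\delta'\in(0,1)$.
\end{theorem}

The last statement says that the forecast passes from good to useless within a bounded time. Evaluating $\cT$ (Appendix~\ref{app:d}) gives the window for sigmoids, together with a general lower bound.

\begin{corollary}\label{cor:lower}
Let $0<\eta\le1/2$.

(a) For $\phi(x)=\tanh(gx)$ with $g\ge g_0>1$,
\begin{equation}
T_\delta\asymp\ln(1+H)+\frac{H}{\ln g},
\end{equation}
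with constants that depend only on $g_0$ and $\delta$.

(b) If $\phi$ is $\varepsilon$-admissible and nondecreasing, then $T_\delta\ge c(\varepsilon,\delta)\ln(1+H)$. The same holds if $\phi$ is $\varepsilon$-admissible and H\"older continuous with exponent $1/2$, with $c$ also depending on the H\"older constant.
\end{corollary}

At fixed gain, part (a) confirms the order $\ln(1/\eta)$ proposed in Ref.~\cite{YH}. Uniformly in the gain, only $\ln\ln(1/\eta)$ can be guaranteed. By part (b), no monotone activation in the class does worse by more than a constant factor. The next example shows that the exponent $1/2$ cannot be lowered.

Fix $g>1$, $\beta>0$ and $0<\xi<1-1/g$. Let $p_j$ be proportional to $j^{(\beta-1)/2}2^{-j/2}$, with $\sum_{j\ge1}p_j=1$, and define
\begin{equation}\label{rough}
\phi_R(x)=(1-\xi)\tanh(gx)+\xi\sum_{j=1}^Rp_j\sin(2^jx),\qquad 1\le R\le\infty .
\end{equation}
These functions lie within $2\xi$ of $\tanh(gx)$. They are H\"older continuous with every exponent below $1/2$, uniformly in $R$.

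\begin{corollary}\label{cor:rough}
(a) For $\phi=\phi_R$, $0<\eta\le1/2$ and $H\le R<\infty$,
\begin{equation}
T_\delta\asymp T^+_\delta\asymp\begin{cases}H^{1-\beta},&0<\beta<1,\\ \ln(1+H),&\beta=1,\\ 1,&\beta>1,\end{cases}
\end{equation}
with constants that depend only on $g,\beta,\xi,\delta$.

(b) Let $\beta>1$ and $\phi=\phi_\infty$. Let $\cE_h(t)$ be the large-$N$ relative error when Eq.~\eqref{model} is integrated by the Euler scheme with step $h$. There is a finite $T_*=T_*(g,\beta,\xi,\delta)$ such that
\begin{equation}
\liminf_{h\to0}\cE_h(t)\ge\delta\qquad\text{for all }t\ge T_*\text{ and all }0<\eta\le1/2 .
\end{equation}
\end{corollary}

Part (b) is a real butterfly effect for one fixed continuous activation. Since $\delta$ may be close to $1$, the forecast is almost uncorrelated with the truth after a time that does not depend on $\eta$.

For the hyperbolic tangent we can also identify the leading constant. Let $X_t$ be the centered Gaussian process with covariance $Q$, and set
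\begin{equation}\label{kappa}
\kappa(t)=\frac{2}{\pi}\Big[\E X_t^2\;\E\dot X_t^2-(\E X_t\dot X_t)^2\Big]^{-1/2}.
\end{equation}
This is four times the density of $(X_t,\dot X_t)$ at the origin, so it counts the neurons that graze their threshold. It depends on the teacher alone.

\begin{theorem}\label{thm:sharp}
Let $\phi(x)=\tanh(gx)$, $g\ge2$ and $0<\eta\le1/2$. Put $M(t)=\min\{\ln g,\frac12\ln(1/D(t))\}$. There is an absolute constant $C$ such that $2/\pi\le\kappa\le C$ and
\begin{equation}\label{rate}
\Big|\frac{\dot D(t)}{D(t)}-2\kappa(t)M(t)\Big|\le C\ln\big(2+M(t)\big)\qquad(t\ge3).
\end{equation}
If $g\ge1/\eta$, then
\begin{equation}\label{clock}
\int_0^{T_\delta}\kappa(t)\,dt=\ln\ln\frac1\eta+O(1),\qquad
T_\delta\le\frac\pi4\ln\ln\frac1\eta+O(1),
\end{equation}
where the $O(1)$ terms are bounded by constants that depend only on $\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:e}. For $D<g^{-2}$, Eq.~\eqref{rate} describes exponential growth with the $\ln g$ divergence found in Refs.~\cite{SCS,CS}. For $D>g^{-2}$, the error itself cuts off this divergence. A fixed extension of the forecast then multiplies the required number of digits by a constant factor.

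For comparison, the stationary solution at infinite gain has $q=2(1-2/\pi)$~\cite{CS}. It gives $1/\kappa=\sqrt{(\pi-2)(4-\pi)/2}\approx0.700$, against the proved bound $\pi/4\approx0.785$. We neither prove nor use convergence to that solution.

We now turn to the normalization of Ref.~\cite{YH}.

\begin{theorem}\label{thm:small}
Let $\dot{\mathbf z}^{(\alpha)}=-\mathbf z^{(\alpha)}+gJ^{(\alpha)}\tanh(\mathbf z^{(\alpha)})$ with $\mathbf z^{(\alpha)}(0)=\ba$, and define $T_\delta$ from the relative error of $\mathbf z$. For $g\ge g_0>1$ and $0<\eta\le1/2$,
\begin{equation}\label{smalllaw}
\ln\big[1+g(e^{T_\delta}-1)\big]\asymp\sqrt H+\frac H{\ln g}.
\end{equation}
In particular, $T_\delta\le g^{-1/2}$ if $H\le c\ln^2g$, and $T_\delta\ge1$ if $H\ge C\ln^2g$. All constants depend only on $g_0$ and $\delta$.
\end{theorem}

A Lyapunov exponent of order $\ln g$ suggests that a weight error polynomially small in $g$ is enough for one unit of forecast time. Theorem~\ref{thm:small} shows that no power of $g$ is enough. The forecast is lost while the activity is still growing to its sustained level.

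Finally, these limits are not caused by running the student naively. Given $J^{(2)}$ and $\ba$, the least mean-squared error of any forecast is half the mean-squared distance between two conditionally independent teachers. Their weights have correlation $\varrho^2$. The least error per neuron therefore tends to $D(t)$, evaluated at $\eta\sqrt{2-\eta^2}$ in place of $\eta$. (The expectations converge because $\|\bx^{(1)}(t)\|\le\|\ba\|+\sqrt N\|J^{(1)}\|$.) Hence the optimal forecast from $J^{(2)}$ and $\ba$, with its error divided by $q(t)$, obeys the same laws after this change of $\eta$.

\section{Conclusion}
In the model studied here, the value of a better reconstruction is set by the high-frequency content of the activation. A fixed Lipschitz activation gives a window of order $\ln(1/\eta)$. Steep sigmoids give $\ln\ln(1/\eta)$, which is the least possible order among monotone admissible activations. Just below H\"older exponent $1/2$, the window can be bounded.

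The results have three main restrictions. The network size is sent to infinity first, and we do not estimate how large $N$ must be for given $g$ and $\eta$. The weight errors are isotropic, as in the theory of Ref.~\cite{YH}, whereas a trained student may have structured errors. The sign condition on the sine transform is used throughout the proofs. It would be interesting to remove it, and to prove the double logarithm for finite networks of exact sign neurons.

\appendix
\section{Mean-field limit and a priori estimates}\label{app:a}
For Theorem~\ref{thm:small} we let the activation depend on time. In Appendices~\ref{app:a}--\ref{app:c}, the function $\phi_t(x)=\int\sin(kx)\mu_t(dk)$ is Lipschitz in $(t,x)$ and bounded by $1$. The measures $\mu_t\ge0$ have finite first moment and are nondecreasing in $t$. The mean slope
\begin{equation}\label{chi}
\chi_t(y)=\int ke^{-k^2y/2}\mu_t(dk)=y^{-1/2}\,\E[Z\phi_t(\sqrt yZ)]\le y^{-1/2}
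\end{equation}
is assumed to satisfy $\chi_0(\varepsilon)\ge1/2$ and $\chi_1(\varepsilon)\ge1+\varepsilon$. A constant $\varepsilon$-admissible activation is a special case. We write $m_n(t)$, $\Lambda_t$ and $\cT_t$ for the quantities built from $\mu_t$. Positive constants $c,C$ depend only on $\varepsilon$ unless marked otherwise, and may change from line to line.

The Gaussian average of a product of sines gives
\begin{align}
F_{uv}(y)&=\iint e^{-[k^2q(u)+k'^2q(v)]/2}\sinh(kk'y)\,\mu_u(dk)\mu_v(dk')=\sum_{j\text{ odd}}b_j(u)b_j(v)y^j,\label{F}\\
b_j(u)&=\frac1{\sqrt{j!}}\int k^je^{-k^2q(u)/2}\mu_u(dk)\ge0 .\notag
\end{align}
Also $|F|\le1$, and in particular $\sum_jb_j(u)^2q(u)^j\le1$.

\emph{The limit.} We use the following case of the master theorem of Ref.~\cite{Yang}. Start from a standard Gaussian vector. Perform a fixed finite number of linear combinations, bounded coordinatewise maps, and multiplications by independent matrices with i.i.d.\ $\mathcal N(0,1/N)$ entries. Matrices may be reused but not transposed. Then empirical averages of polynomially bounded functions of the coordinates converge almost surely to Gaussian expectations. In the limit, $J\mathbf u$ and $J\mathbf v$ are centered with covariance $\lim\mathbf u\cdot\mathbf v/N$. Products with different matrices are independent of each other and of the initial vector.

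Applied to the Euler scheme with step $h$, this gives Eq.~\eqref{dmft} with sums in place of integrals and powers of $1-h$ in place of exponentials. With probability tending to one, $\|J^{(1)}\|,\|J'\|\le3$ and $\|\ba\|\le2\sqrt N$. On this event, Gronwall's inequality bounds the Euler error on $[0,t]$ by $C_{\phi,t}h\sqrt N$. Hence $Q$ and $K$ exist, are locally uniform limits of the discrete kernels, and solve Eq.~\eqref{dmft}. Gronwall's inequality also shows that $K$ is continuous in $\eta\in[0,1]$, and that deleting the diagonal weights, as in Ref.~\cite{YH}, does not change the limits.

\emph{Positivity.} The kernels $K$ and $W$ are symmetric, pointwise nonnegative and positive semidefinite. For the discrete kernels this follows by induction on time. The induction uses Eq.~\eqref{F}, the identity $Q^j-K^j=W\sum_{i<j}Q^iK^{j-1-i}$, and the Schur product theorem. The properties pass to the limit. Since the integrands in Eq.~\eqref{dmft} and their difference are nonnegative,
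\begin{equation}\label{mono}
e^{t+s}Q(t,s)\ \text{ and }\ e^{t+s}W(t,s)\ \text{ are nondecreasing in $t$ and in $s$.}
\end{equation}

Let $\Gamma$ be a centered Gaussian process with covariance $F(Q)$, independent of $Z$. Then
\[
X_t=e^{-t}Z+\int_0^te^{-(t-u)}\Gamma_u\,du
\]
has covariance $Q$. Norms and inner products of random variables are taken in $L^2$. Since $\|\Gamma_u\|\le1$, we have $\sigma_t:=\|X_t\|\le1$ and $\|X_t-X_s\|\le2|t-s|$.

\begin{lemma}\label{lem:apriori}
For all $t\ge0$, the numbers $q(t)$, $b_1(t)$ and $b_3(t)$ lie in $[c,C]$. Moreover, $\int_0^1k\,\mu_t(dk)\le2$, $\sum_{n\ge1}m_n(t)^2\le C$ and $D(t)\le t^2$. For $t\ge1$, $D(t)\ge c\eta^2$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $q\ge e^{-2}$. Suppose that $t>1$ and $q(t)<\varepsilon$. Let $s\ge1$ be minimal with $q\le\varepsilon$ on $[s,t]$, so that $q(s)\ge\min(\varepsilon,e^{-2})$. On this interval $b_1(u)=\chi_u(q(u))\ge1+\varepsilon$. Thus $Y=e^{u+v}Q$ satisfies
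\[
Y(u,v)\ge Y(s,s)+(1+\varepsilon)^2\int_s^u\!\!\int_s^vY .
\]
Iterating, with $\tau=t-s$, gives $q(t)\ge q(s)e^{-2\tau}I_0(2(1+\varepsilon)\tau)$. This is at least $c$, because the Bessel function satisfies $I_0\ge1$ and $I_0(y)\sim e^y/\sqrt{2\pi y}$. The upper bounds on $b_1$ and $b_3$ now follow from $b_j^2q^j\le1$.

Equation~\eqref{chi} gives
\[
\int_0^yk\,\mu_t(dk)\le e^{1/2}\chi_t(y^{-2})\le2y,\qquad
\int_y^\infty ke^{-k^2\varepsilon/2}\mu_t(dk)\le e^{-y^2\varepsilon/4}\sqrt{2/\varepsilon}.
\]
Since $\chi_t(\varepsilon)\ge1/2$, it follows that $\int_{1/16}^Ck\,\mu_t(dk)\ge1/4$. Hence $b_1,b_3\ge c$.

The kernel $e^{-(k^2+k'^2)/2}\sinh(kk')$ is nonnegative, and it is at least $1/4$ when $k,k'\in[n,n+1)$ with $n\ge1$. So for $\nu=\mu_t$, or for $\mu_t$ times a bounded nonnegative function,
\begin{equation}\label{wiener}
\sum_{n\ge1}\nu([n,n+1))^2\le4\,\E\Big(\int\sin(kZ)\,\nu(dk)\Big)^2 .
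\end{equation}
This bounds $\sum_n m_n(t)^2$. Finally,
\[
\tfrac12\eta^2b_1(u)b_1(v)Q\le F(Q)-\varrho F(K)\le1,
\]
and $Q(u,v)\ge c$ for $|u-v|\le1$ by Eq.~\eqref{mono}. Applying $\cI$ gives both bounds on $D$.
\end{proof}

We shall also use the identity $\sinh y-\sinh y'=\frac12(e^y-e^{y'})(1+e^{-y-y'})$. Together with Eq.~\eqref{F}, it gives, within a factor of two,
\begin{equation}\label{S}
S(u,v)\asymp\iint e^{-\|kX_u-k'X_v\|^2/2}\big(1-e^{-kk'W(u,v)}\big)\mu_u(dk)\mu_v(dk').
\end{equation}

\section{Upper bound on the prediction window}\label{app:b}
We first show that the error grows for as long as teacher and student are correlated.

\begin{lemma}\label{lem:green}
For $\eta\in[0,1]$, $L\ge2$ and $t\ge L+1$,
\[
D(t)\ge c\sqrt{\ln L}\;K(t,t)\min_{[t-L-1,\,t-1]}D .
\]
\end{lemma}

\begin{proof}
Put $V=\varrho F(K)/K$ and $V_0=F(Q)/Q$. By Eq.~\eqref{F} and Lemma~\ref{lem:apriori}, $V$ is positive semidefinite, $0\le V\le V_0\le C$, and
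\[
V_0-V\ge b_3(u)b_3(v)(Q^2-K^2)\ge cQW .
\]
The mean-field equations become
\begin{equation}\label{lin}
K=e^{-u-v}+\cI[VK],\qquad W=\cI[VW+Q(V_0-V)].
\end{equation}
Fix $t$, and define $G$ on $[0,t]^2$ by the adjoint Volterra equation
\[
G(u,v)=e^{u+v-2t}+\int_u^t\!\!\int_v^te^{u+v-u'-v'}(VG)(u',v')\,dv'du' .
\]
Its Neumann series shows that $G$ is nonnegative and positive semidefinite. Also, $e^{-u-v}G$ is nonincreasing in each variable. By Fubini's theorem,
\begin{equation}\label{dual}
Y=y_0e^{-u-v}+\cI[VY+f]\quad\Longrightarrow\quad Y(t,t)=y_0G(0,0)+\iint_{[0,t]^2}Gf .
\end{equation}
Write $\gamma(u)=G(u,u)$ and $P=\int_{t-L}^t\gamma(u)\,du$.

Apply Eq.~\eqref{dual} to $W$, and keep only the region $u\in[t-L,t]$, $v\in[u-1,u]$. There $G\ge e^{-1}\gamma(u)$, $Q\ge c$ and $W\ge e^{-2}D(u-1)$. Hence
\begin{equation}\label{DP}
D(t)\ge cP\min_{[t-L-1,\,t-1]}D .
\end{equation}

It remains to bound $P$ from below. Take $r\in[t-L+1,t]$. If $V$ is replaced by $V1_{[r,t]^2}$, the adjoint solution becomes
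\[
e^{-(r-u)_+-(r-v)_+}\,G\big(\max(u,r),\max(v,r)\big).
\]
Apply Eq.~\eqref{dual} to $K$ with this truncated potential. The source $f$ equals $VK\le1$ outside $[r,t]^2$ and vanishes inside. We get
\[
K(t,t)\le2\gamma(r)+2\int_r^tG(u,r)\,du .
\]
Positive semidefiniteness gives $G(u,r)\le\sqrt{\gamma(u)\gamma(r)}$, so the integral is at most $\sqrt{\gamma(r)(t-r)P}$. Also $\gamma(r)\le e^2\int_{r-1}^r\gamma\le e^2P$. Therefore
\[
K(t,t)^2\le C(1+t-r)\,\gamma(r)P .
\]
Divide by $1+t-r$ and integrate over $r$. This gives $K(t,t)^2\ln L\le CP^2$, and Eq.~\eqref{DP} completes the proof.
\end{proof}

We draw two consequences. At each time, either $D(t)\ge q(t)/2$ or $K(t,t)\ge q(t)/2$. So for a large constant $L$,
\[
D(t)\ge\min\Big\{c,\ 2\min_{[t-L-1,\,t-1]}D\Big\}\qquad(t\ge L+1).
\]
On $[s,s+L+1]$ we have $D\ge e^{-2(L+1)}D(s)$ by Eq.~\eqref{mono}. Induction over the following unit intervals gives $D(t)\ge\min\{c,\frac12e^{-2(L+1)}2^{(t-s)/(L+1)}D(s)\}$. Thus, for a constant $c_0\in(0,1)$,
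\begin{equation}\label{growth}
D(t)\ge c_0\min\{1,e^{c_0(t-s)}D(s)\}\ge c_0D(s)\qquad(0\le s\le t).
\end{equation}
Next, suppose that $D(s)\ge w>0$. Lemma~\ref{lem:green} with $L=t-s-1$ gives $K(t,t)\le C/(w\sqrt{\ln L})$ for $t\ge s+3$. Since $\cE(t)=1-K(t,t)/q(t)$,
\begin{equation}\label{sat}
D(s)\ge w\quad\Longrightarrow\quad T^+_\delta\le s+C_{w,\delta}.
\end{equation}

The high frequencies improve on Eq.~\eqref{growth} as follows.

\begin{lemma}\label{lem:double}
Let $t\ge s$, $0<w\le c_0/2$ and $D(t)\ge w$. Then $D(t+\tau)\ge2w$ for some $0<\tau\le C/\Lambda_s(w)$.
\end{lemma}

\begin{proof}
Let $\tau\le1$. On $[t,t+\tau]^2$ we have $W\ge e^{-2}w$. If $k,k'\in[n,n+1)$ and $|u-v|\le1/n$, then $\|kX_u-k'X_v\|\le5$. On this square, Eq.~\eqref{S} therefore gives
\[
S(u,v)\ge c\sum_{n\ge1}m_n(s)^2\min(1,n^2w)\,1_{|u-v|\le1/n}.
\]
For $n\ge1/\tau$, the strip $|u-v|\le1/n$ has area at least $\tau/n$ in the square. Since $W\ge\cI[S]$,
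\[
D(t+\tau)\ge c\tau\sum_{n\ge1/\tau}\frac{m_n(s)^2}{n}\min(1,n^2w)\ge cw\big(\tau\Lambda_s(w)-C\big).
\]
The last step uses $\tau\sum_{n<1/\tau}nm_n(s)^2\le C$. Choose a constant $C_1$ so large that the right side is at least $2w$ when $\tau\Lambda_s(w)=C_1$. This proves the lemma if $\Lambda_s(w)\ge C_1$. Otherwise a constant $\tau$ is allowed, and Eq.~\eqref{growth} provides one.
\end{proof}

Start at any $s\ge1$, where $D(s)\ge c\eta^2$, and double repeatedly until the level $c_0/2$ is passed. Since $\Lambda_s$ is nonincreasing, the step from $w$ to $2w$ takes time at most $C\int_w^{2w}dy/(y\Lambda_s(y))$. Summing these times and using Eq.~\eqref{sat}, we obtain
\begin{equation}\label{upper}
T_\delta^+\le s+C_\delta+C\,\cT_s(\eta)\qquad(s\ge1).
\end{equation}

\section{Lower bound on the prediction window}\label{app:c}
Put $\hat X_t=X_t/\sigma_t$, and define
\[
\theta(s,t)=\|\hat X_s-\hat X_t\|,\qquad A(s,t)=\sqrt{q(s)q(t)-Q(s,t)^2}.
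\]
Thus $A$ is the area spanned by $X_s$ and $X_t$. Since $Q\ge0$ and $q\asymp1$, we have $A\asymp\theta$. The next lemma says that the currents never stall.

\begin{lemma}\label{lem:speed}
There is a constant $\tau_0\in(0,1]$ such that $A(s,t)\ge c|t-s|$ whenever $|t-s|\le\tau_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: motion over a fixed long time.} The kernel $W(s,t)/(\sigma_s\sigma_t)$ is the Gram kernel of vectors with norms $\sqrt{\cE(t)}$. Since $K=Q-W$ is positive semidefinite, the distances between these vectors are at most $\theta$. Hence
\begin{equation}\label{speedlimit}
\theta(s,t)\ge\big|\sqrt{\cE(t)}-\sqrt{\cE(s)}\big|.
\end{equation}
The left side does not depend on $\eta$, so we may choose $\eta$ freely.

Fix $r\ge1$. As $\eta$ goes from $0$ to $1$, $D(r)$ moves continuously from $0$ to at least $c$. Choose $\eta$ with $D(r)=w_1$, where the constant $w_1>0$ is small enough that this is possible and that $\cE(r)\le c_0/4$. By Eq.~\eqref{growth}, $\cE(r+L_1)\ge c_0$ for $L_1=c_0^{-1}\ln(1/w_1)$. Thus
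\begin{equation}\label{far}
\theta(r,r+L_1)\ge\sqrt{c_0}/2\qquad(r\ge1).
\end{equation}

\emph{Step 2: motion over short times.} Let $\mathcal H$ be the closed span of the $X_t$. In $\mathbb R\Omega\oplus\bigoplus_{j\ge1}\mathcal H^{\otimes j}$, where $\Omega$ is a unit vector, define
\[
\tilde\Gamma_u=\sum_{j\text{ odd}}b_j(u)X_u^{\otimes j},\qquad
\tilde X_t=e^{-t}\Omega+\int_0^te^{-(t-u)}\tilde\Gamma_u\,du .
\]
By Eqs.~\eqref{dmft} and~\eqref{F}, $\tilde X$ also has Gram kernel $Q$. Fix $s$, and let $\zeta'=\hat X_s\in\mathcal H^{\otimes1}$. For $v\in[s,s+1]$ we have $\langle\tilde\Gamma_v,\zeta'\rangle\ge b_1(v)Q(v,s)\ge c$. We claim that there is a unit vector $\zeta\perp\zeta'$ with
\begin{equation}\label{zeta}
\langle\tilde X_s,\zeta\rangle\ge c,\qquad|\langle\tilde\Gamma_v,\zeta\rangle|\le C(v-s)^2 .
\end{equation}

If $s<L_1+1$, take $\zeta=\Omega$. Otherwise put $r=s-L_1$, and let $U$ be the unit vector along the component of $X_r$ orthogonal to $X_s$. By Eq.~\eqref{far}, $\langle X_r,U\rangle\ge c$. Take $\zeta=\hat X_s\otimes U\otimes U$. Then
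\[
\langle\tilde\Gamma_u,\zeta\rangle=b_3(u)\,\frac{Q(u,s)}{\sigma_s}\,\langle X_u,U\rangle^2\ge0 .
\]
By Eq.~\eqref{mono} and the Lipschitz continuity of $X$, this is at least $c$ on an interval $[r-c,r]$. That gives the first bound in Eq.~\eqref{zeta}. The second follows from $|\langle X_v,U\rangle|\le2|v-s|$.

The area $A(s,t)$ is at least the area of the projections of $\tilde X_s,\tilde X_t$ onto the plane of $\zeta,\zeta'$. For $s\le t\le s+1$, this gives
\begin{align*}
A(s,t)&\ge\int_s^te^{-(t-v)}\Big[\langle\tilde X_s,\zeta\rangle\langle\tilde\Gamma_v,\zeta'\rangle-\langle\tilde X_s,\zeta'\rangle\langle\tilde\Gamma_v,\zeta\rangle\Big]dv\\
&\ge\int_s^te^{-(t-v)}\big[c-C(v-s)^2\big]dv .
\end{align*}
The lemma follows for small $\tau_0$.
\end{proof}

\begin{lemma}\label{lem:source}
Let $t'\le t$ and $0<w\le1$. If $W(t,v)\le w$ for all $v\le t'$, then
\[
\int_0^{t'}e^{-(t-v)}S(t,v)\,dv\le Cw\Lambda_t(w).
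\]
\end{lemma}

\begin{proof}
Fix $v\le t'$, and write $A=A(t,v)$ and $\Delta=|k\sigma_t-k'\sigma_v|$. The norm $\|kX_t-k'X_v\|$ is at least each of $\Delta$, $kA$ and $k'A$. Hence its square is at least $(\Delta^2+k^2A^2+k'^2A^2)/3$.

With $\psi(k)=\min(1,k\sqrt w)$, we also have
\[
\min(1,kk'w)\le C(1+\Delta)\psi(k)\psi(k').
\]
This is clear if $k$ and $k'$ lie on the same side of $w^{-1/2}$. If $k\le w^{-1/2}\le k'$, it follows from $k'\sqrt w\le C(k+\Delta)\sqrt w\le C(1+\Delta)$. The remaining case is symmetric.

Since $\mu_v\le\mu_t$, Eq.~\eqref{S} now gives
\[
S(t,v)\le C\iint e^{-\Delta^2/8}\nu(dk)\nu(dk'),\qquad\nu(dk)=\psi(k)e^{-k^2A^2/6}\mu_t(dk).
\]
Partition both axes into unit intervals. The suprema of $e^{-\Delta^2/8}$ over the cells form a matrix with bounded row and column sums, because $\sigma_t,\sigma_v\asymp1$. The Schur test yields
\[
S(t,v)\le C\sum_{n\ge0}\nu([n,n+1))^2\le Cw+C\sum_{n\ge1}m_n(t)^2\min(1,n^2w)\,e^{-n^2A(t,v)^2/3}.
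\]
The term $n=0$ was bounded using Lemma~\ref{lem:apriori}.

On a closed interval of length at most $\tau_0$, let $v_*$ minimize $\theta(t,\cdot)$. The triangle inequality and Lemma~\ref{lem:speed} give $\theta(t,v)\ge\frac12\theta(v,v_*)\ge c|v-v_*|$ on that interval. So the integral of $e^{-n^2A^2/3}$ over it is at most $C/n$. Summing over consecutive intervals with the weight $e^{-(t-v)}$ proves the lemma.
\end{proof}

By positive semidefiniteness and Eq.~\eqref{growth}, $W(t,v)\le\sqrt{D(t)D(v)}\le CD(t)$ for $v\le t$. Set $\bar D=D+\eta^2$, and use Lemma~\ref{lem:source} with $w=\min(1,C\bar D)$ in Eq.~\eqref{Ddot}. Since $\Lambda_t$ is nondecreasing in $t$, we get
\begin{equation}\label{osgood}
\dot D(t)\le C\bar D(t)\,\Lambda_t(\bar D(t)),\qquad\int_{\eta^2}^{\bar D(t)}\frac{dw}{w\Lambda_t(w)}\le Ct .
\end{equation}
At $t=T_\delta$ we have $c\delta\le D(t)\le t^2$. Therefore
\begin{equation}\label{lower}
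T_\delta\ge c_\delta,\qquad\cT_{T_\delta}(\eta)\le CT_\delta+\ln\frac1{c\delta}\le C_\delta T_\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:apriori} gives $\Lambda\le C$ on $[1/4,1]$, so $\cT(\eta)\ge c$ for $\eta\le1/2$. The two-sided bound follows from Eq.~\eqref{upper} with $s=1$, Eq.~\eqref{lower}, and $T_\delta\le T^+_\delta$. The last statement is Eq.~\eqref{sat} with $s=T_\delta$.
\end{proof}

\section{Evaluation of the window for specific activations}\label{app:d}
\begin{proof}[Proof of Corollary~\ref{cor:lower}]
(a) For $g\ge1$, Eq.~\eqref{mutanh} gives $m_n\asymp1/n$ when $1\le n\le g$, and $m_n\le Cn^{-1}e^{-n/g}$ for all $n\ge1$. Hence, for $w\le1$ and with absolute constants,
\begin{equation}\label{Ttanh}
\Lambda(w)\asymp1+\min\{\ln g,\ln(1/w)\},\qquad\cT(\eta)\asymp\ln(1+H)+\frac H{1+\ln g}.
\end{equation}
Theorem~\ref{thm:main} now applies.

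(b) The second difference $f_y(x)=2\phi(x)-\phi(x+y)-\phi(x-y)$ has the nonnegative sine measure $2(1-\cos ky)\mu(dk)$. In the H\"older case, $\E f_y(Z)^2\le Cy$ directly. In the monotone case, $\E f_y(Z)^2\le4\,\E|f_y(Z)|\le Cy$, because $\int|\phi(x+y)-\phi(x)|\,dx\le2y$. Equation~\eqref{wiener} with $y=2^{-j}$ gives
\[
\sum_{2^j\le n<2^{j+1}}m_n^2\le C2^{-j}\qquad(j\ge0).
\]
Thus $\Lambda(w)\le1+C\sum_{j\ge0}\min(1,4^{-j}/w)\le C(1+\ln(1/w))$, and $\cT(\eta)\ge c\ln(1+H)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
(a) Since $(1-\xi)g>1$, all $\phi_R$ with finite $R$ are admissible with a common $\varepsilon$. The hyperbolic tangent makes a bounded contribution to $\Lambda$. So for $w\le1$,
\[
\Lambda(w)\asymp1+\sum_{j\le R}j^{\beta-1}\min(1,4^{-j}/w)\asymp\min\{R,1+\ln(1/w)\}^\beta .
\]
For $R\ge H$ this gives $\cT(\eta)\asymp\int_0^H(1+y)^{-\beta}dy$, and Theorem~\ref{thm:main} applies.

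(b) The master theorem applies to the Euler scheme for the bounded continuous function $\phi_\infty$. Equations~\eqref{chi} and~\eqref{F} extend to it by letting $R\to\infty$. The discrete kernels are bounded by $1$ and change by at most $2h$ per step. Hence every sequence $h\to0$ has a subsequence along which their interpolations converge locally uniformly.

The function $F$ is continuous in the variances and the covariance. So each such limit solves Eq.~\eqref{dmft} and inherits the positivity properties of Appendix~\ref{app:a}. Lemma~\ref{lem:apriori} and Appendix~\ref{app:b} use neither a finite first moment of $\mu$ nor continuity in $\eta$. Therefore Eq.~\eqref{upper} holds for every such limit. Since $\sup_\eta\cT(\eta)<\infty$ for $\beta>1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $\Sigma=g-(g-1)e^{-t}$, $\bx=\mathbf z/\Sigma$ and $\tilde t=\ln[1+g(e^t-1)]$. Then $\dot\Sigma=g-\Sigma$ and $d\tilde t/dt=g/\Sigma$. Consequently,
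\[
\frac{d\bx^{(\alpha)}}{d\tilde t}=-\bx^{(\alpha)}+J^{(\alpha)}\tanh(\Sigma\,\bx^{(\alpha)}),\qquad\bx^{(\alpha)}(0)=\ba,\qquad\Sigma=\frac{ge^{\tilde t}}{e^{\tilde t}+g-1}.
\]
The relative error is unchanged by this rescaling. The gain $\Sigma$ increases from $1$, and at $\tilde t=1$ it is at least $g_0e/(e+g_0-1)>1$. So Appendices~\ref{app:a}--\ref{app:c} apply with $\varepsilon=\varepsilon(g_0)$. Moreover, $\frac12\min(g,e^{\tilde t})\le\Sigma\le\min(g,e^{\tilde t})$. By Eq.~\eqref{Ttanh},
\[
\cT_s(\eta)\asymp\ln(1+H)+\frac H{1+\min(s,\ln g)}.
\]

Let $\tilde T$ be the window in the new time. Equation~\eqref{upper} with $s=1+\sqrt H$ gives $\tilde T\le C(\sqrt H+H/\ln g)$. Equation~\eqref{lower} gives $\tilde T\ge c$ and $H\le C\tilde T[1+\min(\tilde T,\ln g)]$. Hence $\tilde T\ge c\sqrt H$ and $\tilde T\ge cH/\ln g$. This proves Eq.~\eqref{smalllaw}.

If $H\le c\ln^2g$ with $c$ small, then $\tilde T\le\frac12\ln g$, and so $gT_\delta\le\sqrt g$. If $H\ge C\ln^2g$ with $C$ large, then $\tilde T\ge\ln[1+g(e-1)]$, and so $T_\delta\ge1$.
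\end{proof}

\section{Sharp growth rate for the hyperbolic tangent}\label{app:e}
This appendix proves Theorem~\ref{thm:sharp}. Constants are absolute, apart from the dependence on $\delta$ in the last step. Put $\ell=e^{-M}=\max(1/g,\sqrt D)$ and $\bar M=2+M$. Quantities without a time argument are evaluated at $t$.

\emph{Step 1: the source.} Differentiate Eq.~\eqref{F} in $y$, insert Eq.~\eqref{mutanh}, and use $e^{-x^2/6}\le x/\sinh x\le1$. The resulting integrals are Gaussian. Since $\pi^2/12<1$, they give
\[
\frac{2/\pi}{\sqrt{(q(t)+g^{-2})(q(v)+g^{-2})-y^2}}\le F'_{tv}(y)\le\frac{2/\pi}{\sqrt{q(t)q(v)-y^2}}.
\]
Also $F'_{tv}(y)=\E\,\phi'(X)\phi'(X')\le gb_1(t)\le Cg$. For $y\in[K,Q]$ we have
\[
\max\{A^2,\,c(Q-y)\}\le q(t)q(v)-y^2\le A^2+2W .
\]
Integrating over $y\in[K,Q]$ gives, at the point $(t,v)$,
\begin{equation}\label{Ssharp}
\frac{2W}{\pi\sqrt{A^2+2W+3g^{-2}}}\le S\le\min\Big\{\frac{2W}{\pi A},\,CgW,\,C\sqrt W\Big\}.
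\end{equation}

\emph{Step 2: the area.} The Gaussian pair $(X_u,\dot X_u)$ satisfies $\E[\,|\dot X_u|\mid X_u=x]\le C(1+|x|)$. The density of $X_u$ multiplied by $1+|x|$ is bounded, and $\int\phi'=2$. Hence, uniformly in $g$,
\[
\|\Gamma_t-\Gamma_v\|^2=\E[\phi(X_t)-\phi(X_v)]^2\le2\int_v^t\E\big[\phi'(X_u)|\dot X_u|\big]du\le C(t-v).
\]
It follows that $\|X_t-X_{t-\tau}-\tau\dot X_t\|\le C\tau^{3/2}$ for $\tau\le\min(1,t)$. Let $\omega=2/(\pi\kappa)$ be the area spanned by $X_t$ and $\dot X_t$. Then
\begin{equation}\label{area}
A(t,t-\tau)=\omega\tau+O(\tau^{3/2}).
\end{equation}
Lemma~\ref{lem:speed} gives $\omega\ge c$, and thus $\kappa\le C$.

The area $\omega$ is also spanned by $X_t$ and $\Gamma_t$. With $p=\langle\Gamma_t,\hat X_t\rangle=\sigma_t+\dot\sigma_t$, this gives $\omega\le\sigma_t\sqrt{1-p^2}$. In particular $\kappa\ge2/\pi$. Since $2p\sqrt{1-p^2}\le1$, we also get
\begin{equation}\label{fourpi}
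\kappa(t)\ge\frac4\pi\Big(1+\frac{\dot\sigma_t}{\sigma_t}\Big),\qquad\int_0^T\kappa(t)\,dt\ge\frac4\pi T-C .
\end{equation}

\emph{Step 3: lower bound on the rate.} For $t\ge1$, Lemma~\ref{lem:apriori} and Eqs.~\eqref{Ddot}, \eqref{osgood} and~\eqref{Ttanh} give $|\dot D|\le C\bar MD$. Thus $|\dot M|\le C\bar M$ almost everywhere. For $t\ge2$ and $\tau\le1$, it follows that $\bar M(t-\tau)\asymp\bar M(t)$. Together with Eq.~\eqref{mono}, this yields
\begin{equation}\label{Wlocal}
e^{-C\bar M\tau}D\le e^{-\tau}W(t,t-\tau)\le D .
\end{equation}
In Eq.~\eqref{Ddot}, keep only $\tau=t-v\le\bar M^{-2}$. In this range, Eq.~\eqref{area} gives $A\le e^{C/\bar M}\omega\tau$. The square root on the left of Eq.~\eqref{Ssharp} is at most $A+C\ell$. Therefore
\begin{equation}\label{ratelow}
\frac{\dot D}{D}\ge-2+2\kappa\,e^{-C/\bar M}\int_0^{\bar M^{-2}}\frac{d\tau}{\tau+C\ell}\ge2\kappa M-C\ln\bar M\qquad(t\ge2).
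\end{equation}

\emph{Step 4: upper bound on the rate.} Let $t\ge3$. For $\tau\le\tau_0$, Lemma~\ref{lem:speed} and Eqs.~\eqref{Ssharp}, \eqref{area} and~\eqref{Wlocal} give
\[
e^{-\tau}S(t,t-\tau)\le D\min\Big\{\frac C\ell,\ \frac\kappa\tau+\frac C{\sqrt\tau}\Big\}.
\]
Use the first bound for $\tau\le\ell$ and the second for $\tau>\ell$. This range then contributes at most $(2\kappa M+C)D$ to $\dot D$.

For the remaining range, integrate Eq.~\eqref{ratelow} over $[t-\tau_0,t]$ to get $D(t-\tau_0)\le Ce^{-c\bar M}D$. By Eq.~\eqref{growth}, for $v\le t-\tau_0$,
\[
W(t,v)\le\sqrt{D(t)D(v)}\le w:=\min\{1,Ce^{-c\bar M}D\}.
\]
Equation~\eqref{Ttanh} gives $\Lambda(w)\le C\bar M$. By Lemma~\ref{lem:source}, this range contributes at most $C\bar Me^{-c\bar M}D\le CD$. Finally, the term with $1-\varrho$ contributes at most $2\eta^2\le CD$. Thus $\dot D/D\le2\kappa M+C$, and Eq.~\eqref{rate} is proved.

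\emph{Step 5: integration.} Suppose that $g\ge1/\eta$, and put $B=2+\ln(1/D)$. For $t\ge1$ we have $D\ge c\eta^2\ge cg^{-2}$, so $2M=B+O(1)$. Equation~\eqref{rate} becomes
\begin{equation}\label{Beq}
\frac{d}{dt}\ln B=-\kappa+O\Big(\frac{\ln B}{B}\Big)\qquad(t\ge3).
\end{equation}
Moreover $B(3)\asymp1+H$. The upper bound follows from $D(3)\ge c\eta^2$. The lower bound follows from Eq.~\eqref{osgood} at $t=3$, because $\Lambda(w)\le C(2+\ln(1/w))$ for $w\le2$.

Choose a constant $B_0\ge2+\ln(1/c_0)$ so large that $\dot B\le-B/\pi$ whenever $t\ge3$ and $B\ge B_0$. Let $t_1$ be the first time $t\ge3$ with $B\le B_0$. The integral of the error term in Eq.~\eqref{Beq} over $[3,t_1]$ is at most $C\int_{B_0}^\infty B^{-2}\ln B\,dB$. Hence
\[
\int_0^{t_1}\kappa(t)\,dt=\ln H+O(1).
\]
Equation~\eqref{sat} gives $T_\delta\le t_1+C_\delta$. Equation~\eqref{growth} with $s=T_\delta$ gives $t_1\le T_\delta+C_\delta$. Since $\kappa$ is bounded, the first part of Eq.~\eqref{clock} follows. Equation~\eqref{fourpi} then gives the second part. \qed

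\end{document}
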